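# Explicit decoders at finite temperature with query cost bounded by entropy production

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Yoshida–Kitaev decoder recovers a message thrown into a black hole with a number of calls to the dynamics that is independent of the size of the black hole. It needs maximal pre-shared entanglement or a thermal state that factorizes, and the general thermal case was left open. We construct two decoders for arbitrary finite-dimensional channels assisted by the thermofield double of any Hamiltonian at any nonzero temperature. Both make controlled calls to the conjugate and the transpose of a dilation of the channel. Both have error at most $\sqrt\epsilon+\delta$, where $\epsilon$ is the decoupling error. Up to logarithmic factors they make $d_Ae^{s/2}/\delta$ calls, where $d_A$ is the message dimension and $s\ge0$ bounds the entropy production except with probability $\delta^2/100$.

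For the first decoder, entropy production is measured against a product state of the output and the environment. This decoder needs only Hamiltonians for the receiver's systems and a circuit for the thermofield double of the output. For every channel it can also be run with about $d_D/\delta$ calls, where $d_D$ is the output dimension, whatever the temperature and the system size. The second decoder allows an interacting reference state, given subroutines for that state. Finally, $\Omega(d_Ae^{s/2})$ calls are necessary in the worst case at constant error.

## 1 Introduction

Quantum information sent through a noisy channel can be recovered exactly when it is decoupled from the environment [1]. This criterion underlies much of quantum Shannon theory, as well as the Hayden–Preskill (HP) model of information retrieval from black holes [2]. It does not, however, supply a decoding circuit.

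For the HP model, Yoshida and Kitaev (YK) found such a circuit [3]. It calls the conjugate and the transpose of the dynamics $O(d_A)$ times, however large the black hole is. Utsumi and Nakata extended it to arbitrary noise [4], using fixed-point amplitude amplification based on the quantum singular value transformation (QSVT) [5]. Their generalized YK decoder assumes that the sender and the receiver share a maximally entangled state, which corresponds to infinite temperature.

At finite temperature the shared state is a thermofield double (TFD). YK could treat this case only if the thermal state factorizes, in particular between the radiation and the remaining black hole. They noted that this rules out any interaction between the two, and that "finding a good generalization to thermal states is still an open problem" [3, Sec. 6]. The later finite-temperature studies [6, 7] concern the protocol with post-selection. The Petz-like decoder of [4], the algorithm for the Petz map [8], and the algorithm for the Uhlmann transformation [9] do apply to a TFD. Their costs, however, grow with the dimension or the rank of the environment, which is exponentially large in the HP model. The question is therefore: *can one decode deterministically at finite temperature without paying for the size of the environment, and what determines the cost?*

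We show that one can, and that the cost is controlled by the thermodynamic irreversibility of the channel. If the entropy production is at most $s$ with high probability, about $d_Ae^{s/2}$ calls suffice. In the worst case this many are necessary. We give two constructions, both of which succeed whenever the decoupling condition holds.

The *thermal YK decoder* needs no Hamiltonian for the environment. Besides the entropy-production bound for product reference states, it obeys a bound of about $d_D$ calls for every channel. It thus has polynomial size when the Hamiltonian is local, the inverse temperature and the circuit for the channel are polynomial, and the receiver collects logarithmically many qubits.

The *soft-partition decoder* uses equilibrium subroutines for an interacting Gibbs state of the output and the environment. For energy-conserving dynamics, the interaction between the two then enters the number of calls only through a logarithm.

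The technical obstacle is that the ideal decoder is the polar factor of an operator $\Lambda e^{-K/2}$. Here $\Lambda$ describes the post-selected protocol, and $e^{-K/2}$ is a Boltzmann weight whose condition number is typically exponential. We replace one reflection of amplitude amplification by a Cayley transform of this weight. An exact identity then lets us probe the singular values on a logarithmic scale.

Several ingredients have precedents. Decoding by preparing the canonical purification is due to [4], and a polar implementation of the Petz map is also studied in [10]. The insensitivity of singular value problems to diagonal scaling is known in numerical analysis [11]. Our time averages are modeled on those in quantum Gibbs samplers [12], and our orthogonalization argument resembles Li's construction of hypothesis tests [13]. Circuits that restore a small erased region of a Gibbs state are given in [14–16]. In our problem the lost system may be arbitrarily large.

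Section 2 fixes the setting, Section 3 states the constructions and results, Section 4 proves them, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notation

All systems consist of finitely many qubits, and $X'$ denotes a copy of $X$. Conjugates and transposes refer to the computational basis. We put $|\Gamma\rangle^{XX'}=\sum_j|j\rangle|j\rangle$. The canonical purification of a state $\rho^X$ is $|\rho\rangle^{XX'}=\rho^{1/2}|\Gamma\rangle$, and its marginal on $X'$ is $\rho^*$. The completely mixed state is $\pi$, and $|\Phi\rangle=|\pi\rangle$.

We write $|M|=(M^\dagger M)^{1/2}$ and use $\|\cdot\|_p$ for Schatten norms, with $\|\cdot\|=\|\cdot\|_\infty$. The number of one- and two-qubit gates in a circuit is $\mathcal C(\cdot)$. The symbol $\tilde O$ hides polylogarithmic factors in the parameters $t$, $\alpha$ and $1/\xi$ introduced below.

We use three standard inequalities:

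$$\|f(X)-f(Y)\|_2\le \mathrm{Lip}(f)\,\|X-Y\|_2\qquad(X,Y\text{ Hermitian}),\tag{1}$$

$$\big\||M|-|M'|\big\|_2\le\sqrt2\,\|M-M'\|_2,\tag{2}$$

$$\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1\qquad(X,Y\ge0).\tag{3}$$

The first holds for complex-valued $f$, by taking matrix elements between eigenvectors of $X$ and $Y$. The others are the Araki–Yamagami [17] and Powers–Størmer [18] inequalities.

### 2.2 Our setting

The message $A$ is maximally entangled with a reference $R$. The sender and the receiver share the TFD $|\rho\rangle^{BB'}$, where $\rho=e^{-\beta H_B}/\mathcal Z_B$ and $0<\beta<\infty$. Every full-rank $\rho$ has this form, and $H_B=0$ gives the setting of [4].

Encoding and noise together form a channel $\mathcal F^{AB\to D}$ with Stinespring isometry $V^{AB\to ED}=U_{\mathcal F}|0\rangle^F$. With $\varrho=\pi^A\otimes\rho^B$, the state before decoding is

$$|\omega\rangle^{REDB'}=V\varrho^{1/2}|\Gamma\rangle^{AR}|\Gamma\rangle^{BB'}.\tag{4}$$

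A decoder $\mathcal D^{DB'\to R'}$ has recovery error

$$\Delta(\mathcal D|\mathcal F)=\tfrac12\big\|\Phi^{RR'}-\mathcal D(\omega^{RDB'})\big\|_1 .$$

A *call* is a controlled application of $U_{\mathcal F}^*$ or $U_{\mathcal F}^{\mathsf T}$. The receiver's operations are noiseless. We write $n$ for the total number of qubits, including the ancillas of the given subroutines.

### 2.3 Decoupling and the canonical purification

The decoupling condition with error $\epsilon$ states that

$$\|\omega^{RE}-\pi^R\otimes\zeta^E\|_1\le\epsilon\quad\text{for some state }\zeta^E.\tag{5}$$

It is necessary for recovery: by Uhlmann's theorem, a decoder with error $\Delta$ implies (5) with $\epsilon=2\sqrt\Delta$.

We identify a pure state of the receiver and $RE$ with its matrix of amplitudes, whose columns are labeled by $RE$. The receiver then acts by left multiplication, and the Euclidean norm becomes $\|\cdot\|_2$. Let $\Psi$ be the matrix of $|\omega\rangle$, so that $\Psi\Psi^\dagger=\omega^{DB'}$ and $\Psi^\dagger\Psi=(\omega^{RE})^*$.

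For an operator $M^{AB\to ED}$, define an operator from $DB'$ to $E'R'$ by

$$M^\sharp=\langle\Gamma|^{DD'}(M^*)^{A'B'\to E'D'}|\Gamma\rangle^{A'R'}.$$

This conjugates and rearranges the entries of $M$. Identifying $RE$ with $E'R'$, we obtain from (4)

$$\Psi^\dagger=(V\varrho^{1/2})^\sharp,\qquad\|M^\sharp\|_2=\|M\|_2.\tag{6}$$

Following [4], we aim to turn $\Psi$ into $|\Psi|$, which is the canonical purification of $\omega^{RE}$. We also allow a small rotation. For real $\tau$, the function $x^{1-2i\tau}$ on $[0,\infty)$ has Lipschitz constant $\sqrt{1+4\tau^2}$. Hence (1), (3) and (5) give

$$\big\||\Psi|^{1-2i\tau}-(\pi\otimes\zeta^*)^{1/2-i\tau}\big\|_2\le\sqrt{1+4\tau^2}\,\sqrt\epsilon .\tag{7}$$

The second matrix represents $|\Phi\rangle^{RR'}$ tensored with a state on $EE'$. The trace distance between pure states is at most their Euclidean distance, so preparing $|\Psi|^{1-2i\tau}$ decodes the message.

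### 2.4 Entropy production

Let $H_{\rm out}$ be a Hamiltonian on $DE$, with Gibbs state $\gamma=e^{-\beta H_{\rm out}}/\mathcal Z_{\rm out}$. Write $\varrho=\sum_ip_i|i\rangle\langle i|$ and $\gamma=\sum_fq_f|f\rangle\langle f|$. The *entropy production relative to $H_{\rm out}$* is the random variable that takes the value

$$\Sigma=\ln(p_i/q_f)\quad\text{with probability}\quad p_i|\langle f|V|i\rangle|^2.\tag{8}$$

This is the usual two-point measurement definition [19]. Let $W$ be the work, that is, the final value of $H_{\rm out}$ minus the initial value of $H_B$. Then

$$\Sigma=\beta W+\ln\frac{\mathcal Z_{\rm out}}{d_A\mathcal Z_B}.\tag{9}$$

The mean of $\Sigma$ is the relative entropy of $V\varrho V^\dagger$ with respect to $\gamma$. These measurements serve only to define $\Sigma$ and are never performed.

### 2.5 Quantum signal processing

A block-encoding of $M$ with normalization $\alpha$ is a unitary whose block with all ancillas in $|0\rangle$ equals $M/\alpha$. The normalization is one unless stated otherwise.

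**Lemma 1** ([20, Cor. 5], [21]). *Let $p$ be a complex polynomial of degree $r$.*

1. *If $|p|\le1$ on the unit circle and $\mathsf V$ is unitary, then $p(\mathsf V)$ has a block-encoding made of $r$ controlled uses of $\mathsf V$ and $O(r)$ single-qubit gates.*
2. *If $|p|\le1$ on $[-\alpha,\alpha]$ and a Hermitian $M$ is block-encoded with normalization $\alpha$, then $p(M)$ has a block-encoding made of $O(r)$ controlled uses of that circuit and its inverse, and $O(rn)$ other gates.*

Part 2 is part 1 applied to the qubitized walk of [21] and the polynomial $z^rp(\alpha(z+z^{-1})/2)$, followed by $r$ inverse walk steps. If the encoded block is within $\xi$ of a unitary, the circuit implements that unitary and restores its ancillas up to error $\sqrt{2\xi}$.

## 3 Main results

We present the thermal YK decoder in Section 3.1 and the soft-partition decoder in Section 3.2. Each starts from a protocol with post-selection. Section 3.3 gives the lower bound and compares the costs, and Section 3.4 treats Hamiltonian dynamics.

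### 3.1 Thermal YK decoder

The receiver chooses a Hamiltonian $H_D$ on $D$, possibly zero. Let $\sigma$ be its Gibbs state. We assume a unitary circuit $U_\sigma$ that prepares $|\sigma\rangle^{DD'}$, and a block-encoding $U_K$, with normalization $\alpha\ge2$, of

$$K=\beta\big((H_B^*)^{B'}-H_D\big).\tag{10}$$

For $H_D=0$, the circuit $U_\sigma$ just prepares Bell pairs.

#### 3.1.1 Decoding protocol with post-selection

As in [3, 4], the receiver applies the isometry $J=V^*|\Phi\rangle^{A'R'}$ and post-selects on $\Pi=|\sigma\rangle\langle\sigma|^{DD'}$. The resulting operator is $\Lambda=\langle\sigma|^{DD'}J$. Since $\langle\Gamma|^{DD'}=\langle\sigma|(\sigma^D)^{-1/2}$, Eq. (6) gives

$$\Psi^\dagger=\Lambda k,\qquad k=\sigma^{-1/2}\otimes(\rho^*)^{1/2}\propto e^{-K/2}.\tag{11}$$

At infinite temperature $k$ is a scalar, and the polar factor of $\Lambda$ is the decoder of [4]. At finite temperature, $\Lambda$ and $\Psi^\dagger$ need not even have the same support.

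For example, let $V=\mathbb I$, $B=B_1B_2$, $D=AB_1$ and $\sigma=\pi^A\otimes\sigma_1$. Let $\rho$ approach the classically correlated state $N^{-1}\sum_{j=1}^N|jj\rangle\langle jj|$. Then $\Lambda$ projects $B_1B_1'$ onto $|\sigma_1\rangle$, and the actual state has weight at most $1/N$ on this vector. An odd singular value transformation of $\Lambda$ annihilates the rest. The weight $k$ must therefore enter the amplification itself.

#### 3.1.2 Construction of the thermal YK decoder

We soften the post-selection, so that failure attenuates the amplitude by a factor $t$. The following proposition implements the resulting polar factor.

**Proposition 2** (Thermal amplification). *Let $K$ be a Hermitian operator on a system $Y$, block-encoded with normalization $\alpha\ge2$, and let $k$ be a positive multiple of $e^{-K/2}$. Let $J=U|0\rangle$ be an isometry from $Y$ to a larger system, and let $\Pi$ be a projector on that system. For $t\ge2$, define $G$, $\hat\Omega$ and the isometry $\mathsf P$ by*

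$$G=\Pi+\frac{\mathbb I-\Pi}{t},\qquad\hat\Omega=GJk=\mathsf P\,|\hat\Omega|.\tag{12}$$

*For every $\xi\in(0,1/2)$, the following can be implemented with operator-norm error $\xi$:*

1. *the isometry $\mathsf P$, by a unitary circuit of $O(t\log^3(\alpha t/\xi))$ rounds whose work qubits start and end in $|0\rangle$;*
2. *a Stinespring isometry of a channel that applies $\mathsf P|\hat\Omega|^{-2i\tau}$ for a random $\tau\in[0,\xi]$, by a circuit of $O(t\log^3(t/\xi))$ rounds.*

*A round consists of $O(1)$ controlled uses of $U$, $U^\dagger$ and $2\Pi-\mathbb I$, together with $\tilde O(\alpha)$ uses of the block-encoding and $\tilde O(\alpha n)$ other gates.*

The thermal YK decoder $\mathcal D_t$ runs part 2 on $Y=DB'$, with the $J$, $\Pi$ and $k$ of Section 3.1.1 and with $\xi=\delta/5$. It then outputs $R'$.

**Theorem 3** (Performance of the thermal YK decoder). *Suppose that (5) holds, and let $\delta\in(0,1)$. Choose $\kappa$ in either of the following ways.*

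- *(a) Take $H_D=0$ and $\kappa=d_D$.*
- *(b) Take $\kappa=d_Ae^{s/2}$ with $s\ge0$, provided that for some Hamiltonian $H_E$ the entropy production relative to $H_D+H_E$ satisfies $\Pr[\Sigma>s]\le(\delta/10)^2$.*

*Then, for every $t\ge10\kappa/\delta$,*

$$\Delta(\mathcal D_t|\mathcal F)\le\sqrt\epsilon+\delta .$$

*The decoder makes $O(t\log^3t)$ calls, with an absolute constant, and*

$$\mathcal C(\mathcal D_t)=\tilde O\Big(t\big[\mathcal C(U_{\mathcal F})+\mathcal C(U_\sigma)+\alpha(\mathcal C(U_K)+n)\big]\Big).\tag{13}$$

Case (a) assumes neither energy conservation nor locality, and its number of calls is independent of $\beta$, $H_B$, $d_B$ and $d_E$. In case (b), both $D$ and $E$ may be large. The decoder uses no partition function, and $H_E$ appears only in the analysis.

### 3.2 Soft-partition decoder

A product reference state counts the correlations between $D$ and $E$ as entropy production, even if they are equilibrium correlations. YK suggested that a "soft partitioning" of the radiation might handle such correlations [3, Sec. 2]. We give a construction of this kind.

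Let $H_{\rm out}$ be arbitrary, and define

$$S_\gamma=\big((\gamma^*)^{D'E'}\big)^{1/2}\big((\gamma^*)^{E'}\big)^{-1/2}|\Gamma\rangle^{DD'},\qquad K_E=-\ln\frac{\mathrm{Tr}_D\,e^{-\beta H_{\rm out}}}{d_D}.\tag{14}$$

The map $S_\gamma$ is an isometry from $E'$ to $DD'E'$. It dilates the Petz map that restores $D'$ in the state $\gamma^*$. The operator $K_E$ satisfies $\gamma^E\propto e^{-K_E}$ and $\|K_E\|\le\beta\|H_{\rm out}\|$.

The *equilibrium subroutines* consist of a circuit for $S_\gamma$, the value of $\mathcal Z_{\rm out}/\mathcal Z_B$, and block-encodings of $\beta H_B^*$, $\beta H_{\rm out}^*$ and $K_E^*$ with normalization $\alpha\ge2$. They depend only on $\beta$, $H_B$ and $H_{\rm out}$, so they require no calls. We do not claim that they have small circuits in general.

#### 3.2.1 Decoding protocol with post-selection

Fix $s\ge0$ and put $v=1/(8\ln(10/\delta))$. We average the dynamics over short time translations:

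$$\bar V=\int_{\mathbb R}\frac{2e^{-v\tau^2/2}}{\pi(1+4\tau^2)}\;e^{-i(s+1)\tau}\,\gamma^{-i\tau}V\varrho^{i\tau}\,d\tau .\tag{15}$$

The weight has integral at most one. A linear combination of unitaries therefore block-encodes $\bar V^*$, to any desired accuracy, with a single call.

The receiver prepares $|\Phi\rangle^{A'R'}$, applies $\bar V^*$, and post-selects on the range of $S_\gamma$. This gives

$$\tilde\Lambda=S_\gamma^\dagger\,\bar V^*|\Phi\rangle^{A'R'}.\tag{16}$$

For a product state $\gamma$, the last step is the test of Section 3.1.1. We show in Section 4.3 that $\Psi^\dagger$ is close to a multiple of $e^{-K_E^*/2}\tilde\Lambda$. The Boltzmann weight now stands on the output side.

#### 3.2.2 Construction of the soft-partition decoder

Let $U_{\tilde\Lambda}$ be the block-encoding of (16) just described, and let $\iota$ append its input ancillas, in the state $|0\rangle$, to $DB'$. In Proposition 2, take

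$$Y=E'R',\qquad K=K_E^*,\qquad U=U_{\tilde\Lambda}^\dagger,\qquad\Pi=\iota\iota^\dagger,\qquad\xi=\delta/10 .$$

The decoder $\tilde{\mathcal D}_t$ applies $\iota$, runs the circuit of part 1 backwards, and outputs $R'$.

**Theorem 4** (Performance of the soft-partition decoder). *Suppose that (5) holds, and let $\delta\in(0,1)$ and $s\ge0$. Suppose that the entropy production relative to a Hamiltonian $H_{\rm out}$ satisfies $\Pr[\Sigma>s]\le(\delta/10)^2$, and that the receiver has the corresponding equilibrium subroutines. Then, for every $t\ge17d_Ae^{s/2}/\delta$,*

$$\Delta(\tilde{\mathcal D}_t|\mathcal F)\le\sqrt\epsilon+\delta .$$

*The decoder makes $O(t\log^3(\alpha t))$ calls and controlled uses of the circuit for $S_\gamma$ or its inverse. It uses the block-encodings $\tilde O(\alpha t)$ times.*

### 3.3 Optimality and comparison of the complexities

The dependence on $d_A$, $s$ and $d_D$ cannot be improved beyond logarithmic factors.

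**Theorem 5** (Worst-case lower bound). *Let $d_A\ge2$ be a power of two and let $e^s\ge1$ be a power of four. There is a family of channels with $H_B=0$, $\epsilon=0$ and $d_D=d_Ae^{s/2}$, for which $\Sigma=s$ with certainty relative to $H_{\rm out}=0$. Any algorithm that decodes every member with error at most $1/3$, and accesses it only through controlled $U_{\mathcal F}$, $U_{\mathcal F}^\dagger$, $U_{\mathcal F}^*$ and $U_{\mathcal F}^{\mathsf T}$, uses these gates $\Omega(d_Ae^{s/2})$ times.*

The proof is a reduction from permutation inversion. Query lower bounds for related black hole decoding tasks are given in [22, 23].

The table compares the available upper bounds, with logarithmic factors omitted. Here $\lambda_{\min}$ is the least nonzero eigenvalue of $\omega^{RE}$, and $r_{\min}$ is the smaller of the ranks of the two states in (5).

| Decoder | Shared state | Calls or amplification steps |
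|---|---|---|
| Generalized YK [4] | maximally entangled | $\sqrt{d_D/(d_B\lambda_{\min})}$ |
| Petz-like [4] | any pure state | $\sqrt{d_E/(d_A\lambda_{\min})}$ |
| Petz map [8] | any pure state | $\sqrt{d_E/\lambda_{\min}}$ |
| Uhlmann [9] | any pure state | $r_{\min}/\delta$ |
| Theorem 3(a) | any TFD | $d_D/\delta$ |
| Theorems 3(b) and 4 | any TFD | $d_Ae^{s/2}/\delta$ |

Suppose that $H_B$ is a sum of $\mathrm{poly}(n)$ few-qubit terms of bounded norm, that $\beta$ and $\mathcal C(U_{\mathcal F})$ are polynomial in $n$, and that $D$ has $O(\log n)$ qubits. Then (13) is $\mathrm{poly}(n,1/\delta)$. The three earlier bounds that allow a TFD are exponential when the black hole has extensive entropy. They can still be better for a small environment, and those of [4, 8] depend only logarithmically on $1/\delta$.

### 3.4 Application to Hamiltonian dynamics

We now consider the physical situation discussed by YK. Let $AB=DE$, and let $V$ be any unitary that commutes with

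$$H=H_B+h_{\rm in}=H_D+H_E+h_{\rm out}.$$

For example, $V$ may be evolution under $H$ for an arbitrarily long time. The term $h_{\rm in}$ contains the energy of the message and its coupling to $B$. The term $h_{\rm out}$ couples the radiation to the remaining black hole.

**Corollary 6.** *Assume (5) and the access required by the respective decoder. Put $h'=h_{\rm out}$ for the thermal YK decoder and $h'=0$ for the soft-partition decoder, and let $H_{\rm out}=H-h'$. The error $\sqrt\epsilon+\delta$ is achieved with the following values of $t$.*

1. *If $\|h_{\rm in}\|+\|h'\|\le w$, then $t=O(d_Ae^{6\beta w/\delta}/\delta)$ suffices.*
2. *Suppose that $H$ is a sum of terms of norm at most one, each overlapping at most $g$ terms including itself. If $h_{\rm in}$ and $h'$ are sums of such terms, at most $w$ in total, then*

$$t=O\big(d_A\,e^{3\beta w/2}\,(10/\delta)^{1+2g\beta}\big)\tag{17}$$

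*suffices.*

For the thermal YK decoder, (17) is an area law. The number of calls is exponential only in the size of the message and of the boundary between $D$ and $E$. For the soft-partition decoder, even the boundary drops out of $t$. A factor $e^{\beta w/2}$ is unavoidable in part 1, as shown at the end of Section 4.4.

## 4 Proofs

### 4.1 Proofs: thermal amplification

For Hermitian $M$, let $\mathrm{Cay}(M)=(\mathbb I+iM)(\mathbb I-iM)^{-1}$. This operator is unitary, and for real $x$,

$$\mathrm{Cay}(\pm e^{-x})=\tanh x\pm i\,\mathrm{sech}\,x .\tag{18}$$

The next lemma shows that soft post-selection acts on Cayley transforms through a scalar function, which does not depend on $M$.

**Lemma 7.** *Let $M$ be Hermitian, let $\mathsf Z$ be a Hermitian unitary, and put $\theta=\frac12\ln t$. Then*

$$\mathrm{Cay}(e^{\theta\mathsf Z}Me^{\theta\mathsf Z})=\mathsf Z\,b\big(\mathsf Z\,\mathrm{Cay}(M)\big),\qquad b(z)=\frac{z-a}{1-az},\quad a=\frac{t-1}{t+1}.$$

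*Proof.* Put $C=\mathrm{Cay}(M)$, $M'=e^{\theta\mathsf Z}Me^{\theta\mathsf Z}$ and $X=e^{-\theta\mathsf Z}(\mathbb I-iM)^{-1}$. We have $(\mathbb I-iM)^{-1}=(C+\mathbb I)/2$ and $iM(\mathbb I-iM)^{-1}=(C-\mathbb I)/2$. Therefore

$$(\mathbb I-iM')X=\cosh\theta-\sinh\theta\;\mathsf ZC,\qquad(\mathbb I+iM')X=\mathsf Z(\cosh\theta\;\mathsf ZC-\sinh\theta).$$

Multiply the second expression on the right by the inverse of the first, and use $\tanh\theta=a$. ∎

*Proof of Proposition 2.* Rescaling $k$ leaves $\mathsf P$ and the channel in part 2 unchanged, so we take $k=e^{-K/2}$. Since $t^{-2}\mathbb I\le G^2\le\mathbb I$,

$$t^{-2}e^{-K}\le|\hat\Omega|^2\le e^{-K}.\tag{19}$$

**Step 1: reduction to a sign.** Add one qubit, with Pauli operator $\mathsf X$, and let direct sums refer to its computational basis. Define

$$\mathsf U=\mathbb I\oplus U,\qquad T=\mathsf U\big(\mathsf X\otimes k\otimes|0\rangle\langle0|\big)\mathsf U^\dagger,\qquad\hat T=(\mathbb I\oplus G)\,T\,(\mathbb I\oplus G).$$

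Let $\hat\Omega=\sum_\mu s_\mu|x_\mu\rangle\langle y_\mu|$ be a singular value decomposition. The vectors $|0\rangle|y_\mu,0\rangle\pm|1\rangle|x_\mu\rangle$ are eigenvectors of $\hat T$ with eigenvalues $\pm s_\mu$. By (19),

$$\ln s_\mu\in[-\alpha/2-\ln t,\ \alpha/2].\tag{20}$$

Multiplying each of these eigenvectors by the sign of its eigenvalue maps $|0\rangle|y_\mu,0\rangle$ to $|1\rangle|x_\mu\rangle$. After a flip of the added qubit, this is $\mathsf P$.

**Step 2: Cayley transforms at every scale.** Put $\mathsf Z=\mathbb I\oplus(2\Pi-\mathbb I)$, so that $e^{\theta\mathsf Z}=\sqrt t\,(\mathbb I\oplus G)$. For each integer $m$, Lemma 7 gives

$$\mathsf C_m:=\mathrm{Cay}(e^{-m}\hat T)=\mathsf Z\,b(\mathsf V_m),\qquad\mathsf V_m=\mathsf Z\,\mathrm{Cay}(e^{-m}T/t).\tag{21}$$

A round is one controlled use of $\mathsf V_m$ or its inverse, with $m$ held in a register and $|m|=O(\alpha+\log t)$.

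We check that a round has the stated cost. Put $x=K/2+m+\ln t$. By (18), the operator $\mathsf U^\dagger\mathrm{Cay}(e^{-m}T/t)\mathsf U$ equals $\tanh x+i\mathsf X\,\mathrm{sech}\,x$ when the ancillas of $J$ are zero, and equals the identity otherwise. The operator $x$ has a block-encoding with normalization $\alpha_1=O(\alpha+\log t)$.

The two functions in (18) have modulus one on the real line, and they are analytic and bounded on the strip $|\mathrm{Im}\,x|\le1$. Their Chebyshev series on $[-\alpha_1,\alpha_1]$ thus reach error $\xi'$ at degree $O(\alpha_1\log(\alpha_1/\xi'))$. We divide the truncations by $1+\xi'$ and apply Lemma 1(2), controlled on the eigenvalue of $\mathsf X$.

Next,

$$b(z)=-a+(1-a^2)\sum_{j\ge1}a^{j-1}z^j .$$

Truncating at degree $r$ changes $b$ by at most $2a^r\le2e^{-2r/(t+1)}$ on the unit circle. After the same rescaling, Lemma 1(1) implements controlled $\mathsf C_m$ with error $\xi'$ in $O(t\log(1/\xi'))$ rounds. This count does not depend on $m$.

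**Step 3: computing the sign.** Consider an eigenvector of $\hat T$ with eigenvalue $\pm e^{\ell}$. Suppose that $\ell$ lies in a known interval with integer endpoints and length $2^L$, where $L\ge1$. Let $m$ be the midpoint. The eigenvalue of $\mathsf C_m$ is

$$\tanh(m-\ell)\pm i\,\mathrm{sech}(m-\ell).$$

Hadamard tests estimate its real and imaginary parts to within $0.1$ and leave the eigenvector unchanged. There are two cases.

- If the estimated imaginary part has modulus at least $1/4$, its sign is the desired sign.
- Otherwise $\mathrm{sech}(m-\ell)<0.35$, so $|\tanh(m-\ell)|>0.9$. The estimated real part then tells us which half of the interval contains $\ell$, and we repeat on that half.

If the search reaches stage $L$, then $|m-\ell|\le1$ and $\mathrm{sech}(m-\ell)>0.6$, so it ends there. With $O(\log(L/\xi))$ tests per stage, its answer is wrong with probability at most $\xi^2/16$.

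We run all $L$ stages coherently, multiply by the computed sign, and uncompute. On each eigenvector this applies the correct sign and restores the work qubits, with error at most $\xi/2$. With exact $\mathsf C_m$, the circuit is block diagonal in an eigenbasis of $\hat T$, so the same bound holds for superpositions.

We allot the remaining error $\xi/2$ to the approximations of Step 2. The total number of rounds is

$$O\big(tL\log^2(L/\xi)\big).\tag{22}$$

The interval (20) allows $L=O(\log(\alpha+\log t))$, which proves part 1.

**Step 4: removing the dependence on $\alpha$.** Put $\hat K=-\ln|\hat\Omega|^2$. Its eigenvalue on $|y_\mu\rangle$ is $-2\ln s_\mu$. The logarithm is operator monotone, so (19) gives

$$\|\hat K-K\|\le2\ln t,\qquad\|e^{i\tau\hat K}-e^{i\tau K}\|\le2|\tau|\ln t .\tag{23}$$

Put $\tau_*=\xi/(8\ln t)$. We first run textbook phase estimation of $K$, using the times $\tau_j=j\tau_*/n_*$ for $0\le j<n_*$. Here $n_*=\mathrm{poly}(\alpha,\log t,1/\xi)$ is a power of two large enough to exclude aliasing. Simulating this to error $\xi/4$ takes $\tilde O(\alpha)$ uses of the block-encoding and no use of $U$.

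By (23), this operation is within $\xi/4$ of phase estimation of $\hat K$. On $|y_\mu\rangle$, the latter determines $\ln s_\mu$ to within $O(1/(\tau_*\xi^2))$, except with probability $\xi^2/64$ [24, Sec. 5.2.1].

Controlled on the estimate, we run Step 3 with error $\xi/4$ on the resulting interval, restricted to (20) and padded to a length $2^L$. Now $L=O(\log(t/\xi))$. The wrong estimates contribute an error of at most $2\cdot\xi/8$. Different $\mu$ again remain in orthogonal subspaces. The whole circuit is therefore within $\xi$ of the isometry

$$|y\rangle\mapsto\frac1{\sqrt{n_*}}\sum_j\mathrm{QFT}^\dagger|j\rangle\otimes\mathsf Pe^{i\tau_j\hat K}|y\rangle .$$

Tracing out the first register leaves the uniform mixture of the maps $\mathsf P|\hat\Omega|^{-2i\tau_j}$, and $\tau_j\le\xi$. Together with (22), this proves part 2. ∎

### 4.2 Proofs: the thermal YK decoder

Put $\eta=\delta/10$. We first convert the bound on entropy production into a bound on a weighted dimension of the receiver's state.

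**Lemma 8.** *In either case of Theorem 3, there is a projector $Q$ on $DB'$ such that*

$$\mathrm{Tr}\big[(\mathbb I-Q)\,\omega^{DB'}\big]\le\eta^2,\qquad\mathrm{Tr}[Qk^2]\le\kappa^2 .\tag{24}$$

*Proof.* In case (a), $k^2=d_D\,\mathbb I^D\otimes\rho^*$ has trace $d_D^2$, so $Q=\mathbb I$ works.

In case (b), let $\sum_e\nu_e|e\rangle\langle e|$ be the Gibbs state of $H_E$. Measure $|\omega\rangle$ in the computational basis $|r\rangle$ of $R$, the basis $|e\rangle$ of $E$, and eigenbases of $\sigma^D$ and $(\rho^*)^{B'}$. By (4), the outcomes have the distribution in (8). The observed eigenvalue of $k^2=\sigma^{-1}\otimes\rho^*$ is $d_A\nu_e\exp(\Sigma)$.

Let $Q_e$ be the spectral projector of $k^2$ onto the eigenvalues at most $d_A\nu_e\exp(s)$. Put $|u_{re}\rangle=\langle r,e|\omega\rangle$, a vector on $DB'$. Let $Q$ project onto the span of all the vectors $Q_e|u_{re}\rangle$. Then

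$$\mathrm{Tr}\big[(\mathbb I-Q)\omega^{DB'}\big]=\sum_{r,e}\|(\mathbb I-Q)u_{re}\|^2\le\sum_{r,e}\|(\mathbb I-Q_e)u_{re}\|^2=\Pr[\Sigma>s]\le\eta^2 .$$

Now orthonormalize the vectors $Q_e|u_{re}\rangle$ in order of increasing $\nu_e$. The ranges of the $Q_e$ increase in this order. Hence the basis vector produced at step $(r,e)$, if there is one, lies in the range of $Q_e$. It follows that

$$\mathrm{Tr}[Qk^2]\le\sum_{r,e}d_A\nu_e\exp(s)=d_A^2\exp(s)=\kappa^2 .\qquad∎$$

*Proof of Theorem 3.* We may assume $\epsilon\le1$. Define

$$\iota=|\sigma\rangle^{DD'}\otimes\mathbb I^{E'R'},\qquad\Omega=\Pi Jk,\qquad\Omega_\perp=t^{-1}(\mathbb I-\Pi)Jk .$$

Then $\hat\Omega=\Omega+\Omega_\perp$. By (11), $\Omega=\iota\Psi^\dagger$ and $\hat\Omega^\dagger\iota=\Psi$.

Fix $\tau\in[0,\delta/5]$ and put $\Theta(M)=(MM^\dagger)^{1/2-i\tau}$. By (1) and (2),

$$\|\Theta(M)-\Theta(M')\|_2\le\sqrt{2(1+4\tau^2)}\,\|M-M'\|_2\le2\|M-M'\|_2 .\tag{25}$$

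For this $\tau$, the ideal channel of Proposition 2(2) outputs

$$\mathsf P|\hat\Omega|^{-2i\tau}\Psi=\mathsf P|\hat\Omega|^{1-2i\tau}\mathsf P^\dagger\iota=\Theta(\hat\Omega)\iota .$$

The output we want is $\Theta(\Omega)\iota=\iota|\Psi|^{1-2i\tau}$.

The norm $\|\Omega_\perp\|_2$ may be large, so we compare these two through the operator

$$\Omega'=\Omega Q+\Omega_\perp(\mathbb I-Q).$$

By (24), $\|\Omega(\mathbb I-Q)\|_2\le\eta$ and $\|\Omega_\perp Q\|_2\le\kappa/t\le\eta$. Hence $\|\hat\Omega-\Omega'\|_2\le2\eta$. Moreover,

$$\Omega'\Omega'^\dagger=\Omega Q\Omega^\dagger+\Omega_\perp(\mathbb I-Q)\Omega_\perp^\dagger .$$

The two terms are supported on the ranges of $\Pi$ and $\mathbb I-\Pi$, respectively. Thus $\Theta(\Omega')\iota=\Theta(\Omega Q)\iota$. Two applications of (25) now give

$$\|\Theta(\hat\Omega)\iota-\Theta(\Omega)\iota\|_2\le2\|\hat\Omega-\Omega'\|_2+2\|\Omega Q-\Omega\|_2\le6\eta .$$

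The right-hand side of (7) is at most $\sqrt\epsilon+2\tau^2\le\sqrt\epsilon+\delta/5$. The recovery error for each $\tau$ is therefore at most $\sqrt\epsilon+4\delta/5$. Averaging over $\tau$ and adding the circuit error $\delta/5$ proves the error bound.

Each round makes $O(1)$ calls and $O(1)$ uses of $U_\sigma$ and its inverse. Since $1/\xi\le t$, Proposition 2 gives $O(t\log^3t)$ calls and the gate count (13). ∎

### 4.3 Proofs: the soft-partition decoder

*Proof of Theorem 4.* Put $\eta=\delta/10$, so that $v\le1$ and $e^{-1/(8v)}=\eta$. Let $\chi$ be a centered Gaussian variable of variance $v$.

The density $2/(\pi(1+4\tau^2))$ has characteristic function $e^{-|x|/2}$, and $e^{-v\tau^2/2}=\mathbb E\,e^{i\tau\chi}$. With $x=\ln(p_i/q_f)-s-1$, Eq. (15) therefore gives

$$\langle f|\bar V|i\rangle=\langle f|V|i\rangle\;\mathbb E\,e^{-|x+\chi|/2}.$$

Using $e^{-|y|/2}=e^{y/2}\min\{1,e^{-y}\}$ and shifting the Gaussian, we find

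$$\mathbb E\,e^{-|x+\chi|/2}=e^{x/2+v/8}\varphi(x),\qquad\varphi(x)=\mathbb E\min\{1,e^{-x-\chi-v/2}\}.$$

Here $0\le\varphi\le1$. For $x\le-1$, we have $\varphi(x)\ge\Pr[\chi\le1/2]\ge1-\eta$.

Put $c=e^{(s+1)/2-v/8}$. The entries of $c\,\gamma^{1/2}\bar V$ are $\langle f|V|i\rangle\sqrt{p_i}\,\varphi(x)$. Consequently,

$$\|V\varrho^{1/2}-c\,\gamma^{1/2}\bar V\|_2^2=\mathbb E\big[(1-\varphi(\Sigma-s-1))^2\big]\le2\eta^2 .\tag{26}$$

The assumption on $t$ implies $cd_A/t\le\eta$. In the circuit, we truncate (15) at $|\tau|=O(\log t)$, discretize it, and simulate the evolutions with $\tilde O(\alpha)$ uses of the block-encodings. We choose the accuracy so that the block actually encoded is within $\eta/c$ of $\bar V^*$. From now on, $\bar V$ and $\tilde\Lambda$ refer to this actual block. Since $\|\gamma^{1/2}\|_2=1$, the norm in (26) is then at most $(1+\sqrt2)\eta$.

By (14) and (16),

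$$(c\,\gamma^{1/2}\bar V)^\sharp=k\tilde\Lambda,\qquad k=c\sqrt{d_A}\,\big((\gamma^*)^{E'}\big)^{1/2}\otimes\mathbb I^{R'} .$$

This $k$ is a positive multiple of $e^{-K_E^*/2}$, and $\|k\|_2=cd_A$. With the choices of Section 3.2.2, we have $\Pi Jk=\iota\tilde\Lambda^\dagger k$. Hence (6) gives

$$\varepsilon_1:=\|\hat\Omega-\iota\Psi\|_2\le(1+\sqrt2)\eta+\|k\|_2/t\le(2+\sqrt2)\eta .$$

The reversed circuit is unitary, and it maps $\hat\Omega=\mathsf P|\hat\Omega|$ to $|\hat\Omega|$ with error at most $\xi\|\hat\Omega\|_2\le\eta(1+\varepsilon_1)$. By (2), $\big\||\hat\Omega|-|\Psi|\big\|_2\le\sqrt2\,\varepsilon_1$. The circuit therefore maps $\iota\Psi$ to $|\Psi|$ with error at most

$$(1+\sqrt2)\varepsilon_1+\eta(1+\varepsilon_1)\le8.25\,\eta+1.35\,\eta<\delta .$$

Equation (7) with $\tau=0$ completes the error bound. The circuit $U_{\tilde\Lambda}$ contains one call and one use of the inverse of the circuit for $S_\gamma$. The resource counts thus follow from Proposition 2(1). ∎

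### 4.4 Proofs: Hamiltonian dynamics and the lower bound

*Proof of Corollary 6.* Put $\eta=\delta/10$. In both parts $\|H_{\rm out}-H_B\|\le w$. The logarithm in (9) is therefore at most $\beta w$, and $\Sigma\le\beta(W+w)$.

For part 1, $[V,H]=0$ gives $H_{\rm out}V-VH_B=Vh_{\rm in}-h'V$. Hence

$$\mathbb E\,W^2=\|(H_{\rm out}V-VH_B)\varrho^{1/2}\|_2^2\le w^2 .$$

By Markov's inequality, we may take $s=\beta w(1+1/\eta)\le11\beta w/\delta$.

For part 2, let $h$ be a single term of $H$. At step $l$ of a nested commutator of $H$ with $h$, at most $lg$ terms can contribute. The $j$-fold commutator thus has norm at most $(2g)^jj!$. It follows that $\|e^{uH}he^{-uH}\|\le2$ for $0\le u\le\lambda:=1/(4g)$. We also have

$$\frac{d}{du}\,e^{uH_{\rm out}}e^{-uH}=-\big(e^{uH_{\rm out}}e^{-uH}\big)\big(e^{uH}h'e^{-uH}\big),$$

$$\frac{d}{du}\,e^{uH}e^{-uH_B}=\big(e^{uH}h_{\rm in}e^{-uH}\big)\big(e^{uH}e^{-uH_B}\big).$$

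Grönwall's inequality gives $\|e^{\lambda H_{\rm out}}e^{-\lambda H}\|\,\|e^{\lambda H}e^{-\lambda H_B}\|\le e^{2\lambda w}$. Since $V$ commutes with $H$,

$$\mathbb E\,e^{2\lambda W}=\|e^{\lambda H_{\rm out}}Ve^{-\lambda H_B}\varrho^{1/2}\|_2^2\le e^{4\lambda w}.$$

Thus $\Pr[W>2w+4g\ln(1/\eta)]\le\eta^2$, and we may take $s=\beta(3w+4g\ln(1/\eta))$. Substituting these values of $s$ in Theorems 3 and 4 proves both parts. ∎

*Proof of Theorem 5.* We use the following known bound [25, 26]. Given a standard quantum oracle for a permutation $f_0$ of the $N$ bit strings of length $\log_2N$, finding the first bit of $f_0^{-1}(0)$ with probability at least $2/3$ requires $\Omega(\sqrt N)$ queries.

Put $d_F=e^s$ and $N=d_A^2d_F$. Let $B=B_1B_2$, with $d_{B_1}=d_A$ and $d_{B_2}=\sqrt N$. On each system, label the real Pauli operators $P_z$ (products of bit and phase flips) by bit strings, and put $|\Phi_z\rangle=(P_z\otimes\mathbb I)|\Phi\rangle$. For a permutation $f$ of the $N$ strings $(z,r)$, define

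$$U_{\mathcal F}=\Big(\sum_{z,r}\Phi_z^{AB_1}\otimes|r\rangle\langle r|^F\otimes P_{f(z,r)}^{B_2}\Big)\,\mathrm{Had}^F ,$$

where $\mathrm{Had}$ applies a Hadamard gate to every qubit. Take $D=B_2$ and $E=AB_1F$. This unitary is real, and each of the four controlled gates in the theorem can be simulated with two queries to $f$.

The state before decoding is

$$|\omega\rangle=\frac1{\sqrt N}\sum_{z,r}|\Phi_z,r\rangle^E\,|\Phi_z\rangle^{RB_1'}\,|\Phi_{f(z,r)}\rangle^{DB_2'} .$$

Since $f$ is injective, $\omega^{RE}=\pi^R\otimes\pi^E$. Also $\Sigma=\ln\big(d_Dd_E/(d_Ad_B)\big)=s$, and $d_D=\sqrt N=d_Ae^{s/2}$.

A decoder with error at most $1/3$ maps $\Phi_z\otimes\Phi_{f(z,r)}$ to $\Phi^{RR'}$ with fidelity at least $2/3$, on average over $(z,r)$. It commutes with the action of $P_z$ on $R$, and $P_z^\dagger=\pm P_z$. It therefore maps $\Phi\otimes\Phi_{f(z,r)}$ to $\Phi_z^{RR'}$ with the same fidelity. Given $y=f(z,r)$ for uniformly random $(z,r)$, we can prepare this input and then read $z$ by a Bell measurement, with probability at least $2/3$.

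Given $f_0$, choose a uniformly random permutation $f_1$ and a uniformly random string $u$. Put $f(x)=f_1(f_0(x\oplus u))$ and $y=f_1(0)$. Then $f^{-1}(y)=f_0^{-1}(0)\oplus u$ is uniform and independent of $f$. The procedure above thus finds the first bit of $f_0^{-1}(0)$ with probability at least $2/3$. It must use $\Omega(\sqrt N)$ queries. ∎

The same family shows that the temperature dependence in Corollary 6(1) is real. Regard $F$ as part of $B$, and take $H=0$ and $H_B=-h_{\rm in}=w(\mathbb I-|0\rangle\langle0|^F)$. For $e^{\beta w}\ge10^4$, let $d_F$ be the largest power of four not exceeding $10^{-4}e^{\beta w}$. The TFD of $F$ is then within trace distance $0.01$ of $|0\rangle|0\rangle$, so (5) holds with $\epsilon=0.02$. A decoder with error $1/4$ here gives one with error below $1/3$ in Theorem 5. It therefore needs $\Omega(d_Ae^{\beta w/2})$ calls.

## 5 Summary and outlooks

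We have extended deterministic YK decoding to thermofield doubles of arbitrary finite-dimensional Hamiltonians, with no factorization assumption. Under the decoupling condition and the stated access, about $d_Ae^{s/2}$ calls suffice when the entropy production is at most $s$ with high probability. This is optimal in the worst case at constant error, up to logarithmic factors. For every channel, about $d_D$ calls also suffice, at every temperature and system size.

Several questions remain. Our theorems take decoupling as a hypothesis, and we do not establish it for any particular Hamiltonian. We have not shown that the dependence on $\delta$ is optimal. The soft-partition decoder has few gates only if its equilibrium subroutines do, and the methods of [15, 16] may help to construct them for large regions. Finally, the exponent $s/2$ has the same form as that of the python's lunch conjecture [27]. It would be interesting to know whether the least entropy production over efficiently accessible reference states has a geometric meaning in holography.
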